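# When Can Distance Functions Compete with Likelihood? A Dichotomy for Commuting Reversible Models of DNA Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance methods reduce an alignment to comparisons between pairs of sequences. We ask when a suitable choice of distance functions lets them compete with maximum likelihood on every tree. Let $k^*$ measure the number of sites needed to tell a given $n$-leaf model tree from the closest tree of another topology. A method is *competitive* if a number of sites polynomial in $n$ and $k^*$ always suffices for it. Edge lengths are unrestricted, and each edge has its own rate matrix.

We settle the question for DNA models given by a finitely generated cone of commuting, jointly reversible rate matrices that allows all substitutions. Either a polynomial-time distance method is competitive, or every pairwise method needs unboundedly many sites on quartets with bounded $k^*$. A simple criterion separates the two cases. Kimura's two-parameter model and the Tamura–Nei model fall in the first, and Kimura's three-parameter model in the second. For Tamura–Nei models in which transitions are at least as fast as transversions, $\mathrm{poly}(n)(k^*)^2$ sites suffice for a distance method of unrestricted running time, and the exponent 2 is optimal. For the general Markov model, no polynomial-time method of any kind is competitive if learning parity with noise is hard.

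## 1 Introduction.

A distance method compares the input sequences two at a time, converts each comparison into a number, and builds a tree from these numbers. Gronau, Moran and Yavneh [8] pointed out that the conversion involves a choice. A substitution model usually admits a family of additive distances, which they call *substitution rate (SR) functions*, and these amplify sampling noise very differently. For Kimura's two-parameter model (K2P) [12] they found a nearly optimal function for a single path, and they later studied quartets [9]. They asked for good SR functions for larger trees and more general models. They singled out non-homogeneous trees, on which different SR functions give non-proportional metrics.

Behind this program lies an older issue. Distances discard information [18], and it is not clear how much of the loss a good distance function can repair. The fast-converging algorithms of [5, 6, 7] have guarantees in terms of edge lengths and depth in one fixed metric. Roch [16] showed that logarithmically many sites suffice for a distance method on homogeneous trees with short, discretized edges. For two-state models, the learning algorithms of [4, 11] need no bounds on edge lengths. For four states, the algorithm of Mossel and Roch [14] needs determinants bounded away from zero. That excludes the situation in which the choice of SR function matters most, where some substitution types are saturated and others are not.

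We measure a method against the intrinsic difficulty $k^*$ of each individual tree, and address two questions. **(a)** In which models can distances recover every tree from $\mathrm{poly}(n,k^*)$ sites? **(b)** When they can, how large is the loss?

A quartet shows what can go wrong. Suppose that saturation leaves taxon $a$ with only the distinction $\mathtt{AG}|\mathtt{CT}$, and taxon $b$ with only $\mathtt{AC}|\mathtt{GT}$. One metric locates $a$ on the path between the other two taxa, and a second metric locates $b$. The two metrics need not be proportional, so the order of the two attachment points remains unknown. Triples of sequences, however, can reveal it.

Our main result is that this is the only obstruction, for finitely generated, commuting, reversible DNA models that allow all substitutions (Theorem 2.4). If the model cannot saturate in two such crossing ways, then a polynomial-time algorithm that switches among three SR functions is competitive. If it can, then no method based on pairwise comparisons is competitive, whatever distance functions it uses and however it adapts them to the data. Steel [17] found a different limitation of pairwise comparisons, caused by unknown rate variation across sites. There is no such variation here.

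We answer (b), up to a factor polynomial in $n$, for non-homogeneous Tamura–Nei models with transition bias. The loss is exactly quadratic when running time is unrestricted (Theorem 5.1 and Proposition 5.3). The proof bounds the distance between two site-pattern distributions by $O(n^4)$ times the largest difference of their pairwise correlations. Kandiros, Daskalakis, Dagan and Choo [11] proved such a bound for the two-state symmetric model, with factor $O(Dn^5)$ for trees of diameter $D$. Finally, we show that in the general Markov model even trees with bounded $k^*$ are as hard to reconstruct as noisy parities (Theorem 6.1).

Section 2 defines the models and states the dichotomy. Section 3 proves its positive half and Section 4 its negative half. Section 5 treats transition bias, Section 6 treats the general Markov model, and Section 7 lists open problems.

## 2 Substitution Models and Sequence Length.

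We write $\|\cdot\|$ for the $\ell_1$ norm. The letter $C$ and the $O$-notation refer to positive constants that depend only on the model. A *topology* is an unrooted binary tree with $n\ge4$ labelled leaves. A *branch* at an internal vertex $u$ is a component of $T-u$ together with its *stem*, the edge joining it to $u$.

### 2.1 Reversible models and their SR functions.

**Definition 2.1.** A *reversible model* consists of a positive distribution $\pi$ on $\{\mathtt A,\mathtt G,\mathtt C,\mathtt T\}$ and a finitely generated convex cone $\mathcal C$ of pairwise commuting $\pi$-reversible rate matrices. We require that some $\mathbf S\in\mathcal C$ has all off-diagonal entries positive.

Commutation is forced if, as in [8], the substitution matrices are closed under products. Indeed, a product of two $\pi$-reversible matrices is $\pi$-reversible only when they commute. Examples are the Jukes–Cantor model, K2P, Kimura's three-parameter model (K3P) [13], and the HKY [10] and Tamura–Nei [20] models with fixed base frequencies.

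A *model tree* $\theta$ is a topology $T$ with an arbitrary $\mathbf R_e\in\mathcal C$ on each edge. A site $\sigma$ starts from $\pi$ at any vertex and propagates by the matrices $e^{\mathbf R_e}$. Its law at the leaves is $p_\theta$. The input consists of $k$ independent sites. The model is known and $\theta$ is not.

Fix a basis $1,\phi_1,\phi_2,\phi_3$ of common eigenvectors, orthonormal in $L^2(\pi)$, and write $\mathbf R\phi_t=-\delta_t(\mathbf R)\phi_t$. We call $t\in\{1,2,3\}$ a *mode*. The linear functions $\delta_t\ge0$ are the log-eigenvalue SR functions of [8]. Let $\delta_t(u,v)$ be the sum of $\delta_t(\mathbf R_e)$ along the path from $u$ to $v$, and let $\rho_t(u,v)=e^{-\delta_t(u,v)}$. The joint law of two leaves is

$$\mathbf F_{ij}(x,y)=\pi(x)\pi(y)\Big(1+\sum_t\rho_t(i,j)\phi_t(x)\phi_t(y)\Big).\tag{1}$$

Let $\widehat{\mathbf F}_{ij}$ be its empirical version. Following [16], a *pairwise method* is any, possibly randomized, function of the matrices $\widehat{\mathbf F}_{ij}$. Our lower bounds hold for all pairwise methods. Our algorithms use only the three distance matrices $-\ln\widehat\rho_t$, where $\widehat\rho_t(i,j)$ is $\phi_t^T\widehat{\mathbf F}_{ij}\phi_t$ truncated to $[0,1]$. By Hoeffding's inequality, with probability at least $9/10$,

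$$|\widehat\rho_t(i,j)-\rho_t(i,j)|\le\varepsilon:=C\sqrt{\ln n/k}\qquad\text{for all }t,i,j.\tag{2}$$

### 2.2 The number of sites that a tree requires.

A *rival* of $\theta$ is a tree in the same model, on the same leaves, with a different topology. Put $H^2(p,p')=1-\sum\sqrt{pp'}$. Taking infima over all rivals $\theta'$, define

$$s(\theta)=\inf\tfrac12\|p_\theta-p_{\theta'}\|,\qquad k^*(\theta)=\frac1{\inf H^2(p_\theta,p_{\theta'})}.$$

The inequalities $H^2\le\frac12\|p-p'\|\le\sqrt2H$ give

$$1/s\le k^*\le2/s^2.\tag{3}$$

A method is *competitive* if, for some $C$ and every $\theta$, it finds the topology with probability at least $9/10$ whenever $k\ge(nk^*(\theta))^C$.

The next lemma shows that $k^*$ is the right benchmark and that maximum likelihood is competitive. Its argument is standard (compare [19, 21]) and also applies to trees with arbitrary stochastic matrices.

**Lemma 2.2.**

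1. *If $k\le k^*/400$, the laws of $k$ sites under $\theta$ and under some rival differ by at most $1/5$ in norm.*
2. *If $k\ge Cnk^*\ln(nk^*)$, then with probability at least $9/10$ the likelihood of $\theta$ exceeds that of every rival.*

*Proof.* For the first part, choose a rival with $H^2\le1/(200k)$ and use the subadditivity of $H^2$ over independent sites.

For the second, put $h=1/k^*$. Round every root probability and matrix entry of a rival up to a multiple of $h^2/(64n)$. This gives a function $\bar p\ge p_{\theta'}$ of total mass at most $e^{h^2/8}\le1+h^2/4$. By Cauchy–Schwarz, $\sum\sqrt{p_\theta\bar p}\le(1-h)+h/2$. Markov's inequality now shows that the $\bar p$-likelihood reaches that of $\theta$ with probability at most $e^{-kh/2}$. There are at most $e^{Cn\ln(n/h)}$ functions $\bar p$, so a union bound finishes the proof. □

### 2.3 Crossing models.

The *classes* of a reversible rate matrix are the connected components of its graph of positive rates. A *pairing* is a partition of the four letters into two pairs.

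**Definition 2.3.** A model is *crossing* if two different pairings occur as the class partitions of matrices in $\mathcal C$.

K3P is crossing, since each of its three substitution types can act alone. K2P, HKY and Tamura–Nei are not. In these models one positive transversion rate makes all transversion rates positive, so the only possible pairing is $\mathtt{AG}|\mathtt{CT}$.

Call two model trees *$k$-confusable* if the laws of $(\widehat{\mathbf F}_{ij})_{i<j}$, computed from $k$ sites, differ by at most $1/5$ in norm. If their topologies differ, no pairwise method is correct on both with probability $2/3$.

**Theorem 2.4 (Dichotomy).** *Consider a reversible model as in Definition 2.1.*

1. *If it is not crossing, there is a competitive method that uses only the three log-eigenvalue distance matrices and runs in time polynomial in $n$ and $k$.*
2. *If it is crossing, there is a constant $K$ such that, for every $k$, some two quartets of different topologies both have $k^*\le K$ and are $k$-confusable.*

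## 3 Reconstructing Trees in Non-Crossing Models.

Throughout this section the model is not crossing. We show that an edge which no SR function can see can be removed with little effect on $p_\theta$. We then give an algorithm that succeeds when every edge is seen by some SR function.

### 3.1 Ordering the SR functions.

Write $t\preceq r$ if $\delta_r(\mathbf R)=0$ implies $\delta_t(\mathbf R)=0$ for all $\mathbf R\in\mathcal C$. Since the cone is finitely generated, there is an integer $L\ge1$ such that

$$t\preceq r\quad\Longrightarrow\quad\delta_t\le L\delta_r\ \text{ and }\ \rho_t\ge\rho_r^L.\tag{4}$$

Let $Z(\mathbf R)=\{t:\delta_t(\mathbf R)>0\}$. The kernel of $\mathbf R$ consists of the functions that are constant on its classes. It is spanned by $1$ and the $\phi_t$ with $t\notin Z(\mathbf R)$. A *leading mode* of $\mathbf R$ is a $t\in Z(\mathbf R)$ with $t\preceq r$ for all $r\in Z(\mathbf R)$.

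**Lemma 3.1.** *Some two distinct modes are comparable under $\preceq$. Moreover, $\mathcal C$ is generated by finitely many matrices, each of which has a leading mode.*

*Proof.* Suppose first that the class partitions form a chain under refinement. Then the sets $Z(\mathbf R)$ form a chain, all modes are comparable, and both claims follow.

Otherwise let $\mathbf G,\mathbf G'$ have incomparable partitions. Let $\mathbf E,\mathbf E'$ be the limits of $e^{\Lambda\mathbf G},e^{\Lambda\mathbf G'}$ as $\Lambda\to\infty$. They commute, and their positive entries are those within classes.

Suppose that a class $B$ of $\mathbf G$ and a class $B'$ of $\mathbf G'$ contain letters $x\in B\setminus B'$, $y\in B\cap B'$ and $z\in B'\setminus B$. Then $\mathbf E'\mathbf E(x,z)=\mathbf E\mathbf E'(x,z)>0$. So some letter $w$ shares a $\mathbf G'$-class with $x$ and a $\mathbf G$-class with $z$. It cannot be $x$, $y$ or $z$. Thus the partitions are $xy|zw$ and $yz|xw$, and the model is crossing.

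The classes of the two matrices are therefore nested or disjoint. By incomparability, each partition has a class that is a union of two or more classes of the other. These two classes are disjoint. Hence the partitions are $xy|z|w$ and $x|y|zw$.

Number the modes so that $Z(\mathbf G)=\{2\}$ and $Z(\mathbf G')=\{3\}$. Then $\phi_2$ has opposite signs at $x,y$ and vanishes at $z,w$, while $\phi_1$ is constant on $\{x,y\}$ and on $\{z,w\}$. If $\delta_2(\mathbf R)=0$, the classes of $\mathbf R$ refine $x|y|zw$, so $\delta_1(\mathbf R)=0$. Thus $1\preceq2$, and likewise $1\preceq3$.

A generator with $\delta_1>0$ therefore has leading mode 1. A generator with $\delta_1=0$ is a nonnegative combination of $\mathbf G$ and $\mathbf G'$, as one sees by comparing eigenvalues, and may be replaced by them. □

### 3.2 Removing an invisible edge.

Fix $\mathbf G\in\mathcal C$ with leading mode $t$. For a function $f$ from letters to signed measures, let $\operatorname{osc}f$ be the maximum of $\|f(x)-f(y)\|$ over $x,y$ in the same class of $\mathbf G$. For a branch $A$ at $u$, let $f_A(x)$ be the law of its leaves given $\sigma_u=x$.

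The next lemma says that if each leaf of $A$ has lost mode $t$, then the leaves cannot recover it jointly.

**Lemma 3.2.** $\operatorname{osc}f_A\le n^C\max_{a\in A}\rho_t(u,a)^{1/L}$, *where the maximum is over the leaves of $A$.*

*Proof.* Put $w=\delta_t/L$, so that $w\le\delta_r$ for every $r\in Z(\mathbf G)$. The vectors $\phi_r$ with $r\in Z(\mathbf G)$ span the space $W$ of functions with $\pi$-mean zero on every class of $\mathbf G$.

*Case 1: exactly one class $B$ has more than one letter.* For $x,y\in B$ and $\mathbf R\in\mathcal C$,

$$e^{\mathbf R}(x,z)-e^{\mathbf R}(y,z)=\pi(z)\sum_{r\in Z(\mathbf G)}e^{-\delta_r(\mathbf R)}(\phi_r(x)-\phi_r(y))\phi_r(z).$$

As a measure in $z$, this is supported on $B$, has total mass zero, and has norm $O(e^{-w(\mathbf R)})$. So there is a constant $M\ge1$ with

$$\operatorname{osc}(e^{\mathbf R}f)\le Me^{-w(\mathbf R)}\operatorname{osc}f\qquad\text{for all }f.\tag{5}$$

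Direct $A$ away from $u$. For a vertex $v$ of $A$, let $n_v$ be the number of leaves below it and $w_v$ its least $w$-distance to them. Let $g_v(x)$ be their law given $\sigma_v=x$. Define $\gamma$ by $2^\gamma=1+2M$. We prove by induction that, for all $\mathbf R\in\mathcal C$,

$$\operatorname{osc}(e^{\mathbf R}g_v)\le2Mn_v^\gamma e^{-w(\mathbf R)-w_v}.\tag{6}$$

At a leaf this follows from (5). Otherwise $g_v=f_1\otimes f_2$, where $f_i=e^{\mathbf R_i}g_{v_i}$ and the children $v_1,v_2$ have $n_1\ge n_2$ leaves. Fix $x_0\in B$ and write

$$e^{\mathbf R}g_v=(e^{\mathbf R+\mathbf R_1}g_{v_1})\otimes f_2(x_0)+e^{\mathbf R}\big[f_1\otimes(f_2-f_2(x_0))\big].$$

The bracket has oscillation at most $2\operatorname{osc}f_2$. By (5) and induction, the total oscillation is at most

$$2M(n_1^\gamma+2Mn_2^\gamma)e^{-w(\mathbf R)-w_v}.$$

Since $(n_1+n_2)^\gamma-n_1^\gamma\ge(2^\gamma-1)n_2^\gamma$, this proves (6). Apply it with $\mathbf R$ the rate matrix of the stem.

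*Case 2: there are two classes $\{x_1,y_1\}$ and $\{x_2,y_2\}$.* Let $\psi_j\in W$ be a unit vector supported on class $j$, and put $m_j(f)=\|\sum_x\pi(x)\psi_j(x)f(x)\|$. This is a fixed positive multiple of $\|f(x_j)-f(y_j)\|$. For probability-valued functions we therefore have $m(f_1\otimes f_2)\le m(f_1)+m(f_2)$ coordinatewise.

In the basis $\psi_1,\psi_2$, the restriction of $e^{\mathbf R}$ to $W$ is a positive definite matrix $\mathbf N$ with eigenvalues at most $e^{-w(\mathbf R)}$. We have $m(e^{\mathbf R}f)\le|\mathbf N|\,m(f)$, with entrywise absolute values. Since $\mathbf N$ is $2\times2$, the matrix $|\mathbf N|$ is either $\mathbf N$ or its conjugate by $\operatorname{diag}(1,-1)$, so it has the same eigenvalues.

Thus the Euclidean norm of $m$ is subadditive at vertices and is multiplied by at most $e^{-w(\mathbf R)}$ along an edge. This gives $\operatorname{osc}f_A\le C\sum_{a\in A}\rho_t(u,a)^{1/L}$. □

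An internal edge $e=uv$ is surrounded by four branches, two at $u$ and two at $v$.

**Definition 3.3.** Let $0<\zeta<1$. The edge $e$ is *$\zeta$-visible in mode $t$* if $\delta_t(\mathbf R_e)\ge\zeta$ and each of its four branches contains a leaf whose $\rho_t$ to the nearer endpoint of $e$ is at least $\zeta$. Such leaves are *witnesses*.

**Lemma 3.4.** *If some internal edge is $\zeta$-visible in no mode, then $s(\theta)\le n^C\zeta^{1/L}$.*

*Proof.* Write $\mathbf R_e=\sum_jx_j\mathbf G_j$ with $x_j\ge0$, using the generators of Lemma 3.1. We remove these terms from $e$ one at a time. Consider a term $x\mathbf G$, and let $t$ be a leading mode of $\mathbf G$.

If $\delta_t(\mathbf R_e)<\zeta$ in the original tree, then $x=O(\zeta)$. Deleting the term changes the leaf law by $O(\zeta)$.

Otherwise one of the four branches has no witness in mode $t$. Call it $A$, and let $B$ be the other branch at the same endpoint. Move $x\mathbf G$ from $e$ to the stem of $B$. The rate matrices commute, so in the formula for the leaf law this replaces $e^{x\mathbf G}(f_A\otimes f_B)$ by $f_A\otimes e^{x\mathbf G}f_B$. At a letter $y$ the difference is

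$$\sum_ze^{x\mathbf G}(y,z)\,(f_A(z)-f_A(y))\otimes f_B(z).$$

Only letters in the class of $y$ contribute. By Lemma 3.2 the norm is at most $n^C\zeta^{1/L}$, however large $x$ is.

These moves only lengthen stems, so a branch without a witness never acquires one. After boundedly many steps we have a model tree with $\mathbf R_e=0$. Interchanging two branches across $e$ gives a rival with the same leaf law as that tree. □

### 3.3 Joining clades.

Assume (2). Put $\zeta=\varepsilon^{1/(3L+11)}$ and suppose $\zeta\le1/2$. Call the split $ab|cd$ *certified* if, for some mode $t$,

$$\widehat\rho_t(a,b)\widehat\rho_t(c,d)-\widehat\rho_t(a,d)\widehat\rho_t(b,c)>4\varepsilon.$$

By (2) and the four-point condition, every certified split holds in $T$.

Conversely, suppose $ab|cd$ holds in $T$ and its middle path has $\delta_t$-length $\ell$. The true difference of products is $(1-e^{-2\ell})\rho_t(a,b)\rho_t(c,d)$. Since $1-e^{-2\zeta}\ge\zeta$ and $\zeta^{3L+7}>8\varepsilon$, the split is certified whenever

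$$\ell\ge\zeta\quad\text{and}\quad\rho_t(a,b)\rho_t(c,d)\ge\zeta^{3L+6}.\tag{7}$$

**Algorithm.** Start with each leaf as a clade. While at least four clades remain, join two clades $A,B$ for which there are a mode $t$ and leaves $a\in A$, $b\in B$ such that:

1. $\widehat\rho_t(a,b)\ge\zeta^2-\varepsilon$.
2. The split $ab|cd$ is certified for all distinct $c,d\notin A\cup B$ with $\widehat\rho_t(c,d)\ge\zeta^{2L+3}-\varepsilon$.
3. No split $a'c|b'd$ with $a'\in A$, $b'\in B$ and $c,d\notin A\cup B$ is certified.

Join the last three clades at one vertex. If at some stage no pair qualifies, give no answer.

**Lemma 3.5.** *Suppose that (2) holds, $\zeta\le1/2$, and every internal edge is $\zeta$-visible in some mode. Then the algorithm returns $T$.*

*Proof.* Suppose inductively that the current clades are branches of $T$, with their correct shapes. Contracting them gives a binary tree with at least four leaves.

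*Every cherry $A,B$ of the contracted tree qualifies.* The edge above it is internal. Choose a mode $t$ in which that edge is visible, with witnesses $a\in A$ and $b\in B$. Then $\rho_t(a,b)\ge\zeta^2$, which gives condition 1. Any $c,d$ in condition 2 have $\rho_t(c,d)\ge\zeta^{2L+4}$, so (7) applies. Condition 3 holds because certified splits are true.

*No other pair qualifies.* Suppose that $A,B$ qualify through $t,a,b$ and are not a cherry. Condition 1 gives $\rho_t(a,b)\ge\zeta^3$. Let $u_0,\dots,u_m$, with $m\ge1$, be the internal vertices on the path from $A$ to $B$ in the contracted tree. Let $X_i$ be the branch leaving this path at $u_i$. Let the edges $u_0u_1$ and $u_{m-1}u_m$ be visible in modes $r$ and $r'$.

By Lemma 3.1, two of $t,r,r'$ are equal or comparable. Up to exchanging the roles of $A$ and $B$, there are three cases. In the first two, $c\in X_0$ and $d\in X_1$ denote witnesses of $u_0u_1$.

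- **$t\preceq r$.** We have $\rho_t(u_0,u_1)\ge\rho_t(a,b)\ge\zeta^3$, so (4) gives $\rho_t(c,d)\ge\zeta^{2L+3}$. Condition 2 then requires the false split $ab|cd$ to be certified.
- **$r\preceq t$.** Here $\rho_r(a,c)\rho_r(b,d)\ge\zeta^2\rho_r(a,b)\ge\zeta^{3L+2}$. By (7), $ac|bd$ is certified, contrary to condition 3.
- **$r\preceq r'$.** Take witnesses $a'\in A$, $c\in X_0$ of the first edge and $b'\in B$, $d\in X_m$ of the last. Then $\rho_r(a',c)\rho_r(b',d)\ge\zeta^{2L+2}$, and the middle path of $a'c|b'd$ contains $u_0u_1$. This split is certified, contrary to condition 3.

So each step joins a cherry, and the induction continues. □

*Proof of Theorem 2.4(1).* Let $k\ge(nk^*)^{C'}$ with $C'$ large. Then $\zeta\le1/2$, and the bound in Lemma 3.4 is smaller than $1/k^*\le s(\theta)$. Hence every internal edge is visible in some mode. Lemma 3.5 applies on the event (2). The algorithm performs polynomially many comparisons. □

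## 4 The Limits of Pairwise Comparison.

### 4.1 Smoothness of pair counts.

Equality of pair marginals does not by itself make two trees confusable, because the fluctuations of the $\widehat{\mathbf F}_{ij}$ depend on larger marginals. We need to control their joint law.

For a leaf pattern $x$, let $\Phi(x)$ be the vector of indicators $1[x_i=y,\ x_j=z]$, over all $i<j$ and all letters $y,z$. The sum of $\Phi$ over the sites is $(k\widehat{\mathbf F}_{ij})_{i<j}$. Let $\nu_k,\nu_k'$ be its laws under pattern distributions $p,p'$.

**Lemma 4.1.**

1. *Let $n=4$ and $\gamma>0$. If $p,p'$ have the same pair marginals and give every pattern probability at least $\gamma$, then $\|\nu_k-\nu'_k\|\le C_\gamma\|p-p'\|$ for all $k$.*
2. *If $p$ comes from a tree whose pendant substitution matrices have all entries at least $\tau>0$, then for every $p'$,*
$$\|\nu_k-\nu_k'\|\le Cn^5\tau^{-2}\sqrt{k\ln(k+1)}\,\|p-p'\|.$$

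*Proof.* Let $\mu$ be the image of $p-p'$ under $\Phi$, and write $[g]$ for the point mass at $g$. Replacing the sites one at a time gives

$$\nu_k-\nu_k'=\sum_{j=0}^{k-1}\nu_j*\mu*\nu'_{k-1-j}.\tag{8}$$

Put $|g|_j=\|\nu_j*([g]-[0])\|$. This is symmetric and subadditive in $g$.

*Part 1.* Let $g=\Phi(y)-\Phi(z)$ for two patterns $y,z$. Condition on which sites show one of $y,z$, and on the patterns at all other sites. The number of $y$'s is then binomial, with $N$ trials, say, and success probability in $[\gamma,1-\gamma]$. Shifting it by one changes its law by $O_\gamma((N+1)^{-1/2})$. Averaging over $N$ gives $|g|_j=O_\gamma((j+1)^{-1/2})$. By subadditivity the same holds for a fixed basis $g_1,\dots,g_r$ of the lattice generated by these differences. It also holds with $p'$ in place of $p$.

After a translation, regard $\mu$ as a Laurent polynomial in $r$ variables corresponding to this basis. Its total mass and mean are zero, so it vanishes to second order at $(1,\dots,1)$. Hence

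$$\mu=\sum_{a,b}([g_a]-[0])*([g_b]-[0])*\mu_{ab}.$$

Since $\mu$ ranges over a fixed finite-dimensional space, we may take $\|\mu_{ab}\|\le C\|\mu\|$.

In each term of (8), one of the two outer factors involves at least $(k-1)/2$ sites. Divide these sites into two nearly equal groups and apply one difference to each. The term then has norm $O_\gamma(\|\mu\|/k)$. Summing over $j$ proves the claim.

*Part 2.* Fix $j<k$ and put $\xi(x)=\|\nu_j*[\Phi(x)]-\nu_{j+1}\|$. A sum over $j+1$ sites has entropy $O(n^2\ln(k+1))$. The sites are independent and identically distributed, so the mutual information between this sum and one site is at most that entropy divided by $j+1$. Pinsker's inequality gives

$$\mathsf E_p\xi\le Cn\sqrt{\ln(k+1)/(j+1)}.$$

Changing one letter of a pattern changes its probability by a factor of at most $1/\tau$. Let $B(x)$ be the set of patterns that differ from $x$ in at most two leaves. Then $\mathsf E_p\sum_{y\in B(x)}\xi(y)\le Cn^2\tau^{-2}\mathsf E_p\xi$. So there is a pattern $x$ with

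$$|\Phi(y)-\Phi(x)|_j\le Cn^2\tau^{-2}\mathsf E_p\xi\qquad\text{for all }y\in B(x).$$

For an arbitrary pattern $z$, let $x^I$ agree with $z$ on $I$ and with $x$ elsewhere, and put $g_I=\Phi(x^I)-\Phi(x)$. Each coordinate of $\Phi$ depends on only two leaves, so

$$\Phi(z)-\Phi(x)=\sum_{|I|=2}g_I-(n-2)\sum_{|I|=1}g_I.$$

Thus $|\Phi(z)-\Phi(x)|_j\le Cn^4\tau^{-2}\mathsf E_p\xi$ for every $z$. Since $p-p'$ has total mass zero, $\|\nu_j*\mu\|$ is at most $\|p-p'\|$ times this bound. Now sum over $j$ in (8). □

### 4.2 Quartets in crossing models.

*Proof of Theorem 2.4(2).* Use the two pairings to write each letter as a pair of bits. Then $\mathcal C$ contains matrices $\mathbf G_1,\mathbf G_2$, where the classes of $\mathbf G_i$ are the pairs differing only in bit $i$.

The kernel of $\mathbf G_2$ consists of the functions of bit 1, so it is spanned by $1$ and one eigenvector, say $\phi_1$. Likewise $\phi_2$ is a function of bit 2. Their orthogonality makes the two bits independent under $\pi$. We may therefore take $\phi_3=\phi_1\phi_2$.

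The two values of a binary variable with mean 0 and variance 1 have product $-1$. So if $x,y$ differ in both bits, the spectral expansion of $\mathbf R\in\mathcal C$ gives

$$\mathbf R(x,y)=\pi(y)\,\iota(\mathbf R),\qquad\iota:=\delta_1+\delta_2-\delta_3.$$

In particular $\iota\ge0$ on $\mathcal C$, and $\iota(\mathbf S)>0$.

Scale $\mathbf G_i$ so that $\delta_i(\mathbf G_i)=\delta_i(\mathbf S)$. For $0<\eta\le1$ and $\Lambda>0$, let $\theta_\Lambda$ be the quartet $ca|bd$ with internal edge $uv$ and the following rate matrices.

| edge | $cu$ | $au$ | $uv$ | $vb$ | $vd$ |
|---|---|---|---|---|---|
| rate | $\mathbf S+\eta\mathbf G_1$ | $\mathbf S+\Lambda\mathbf G_2$ | $\eta\mathbf S$ | $\mathbf S+\Lambda\mathbf G_1$ | $\mathbf S+\eta\mathbf G_2$ |

Obtain $\theta'_\Lambda$ by exchanging the labels $c$ and $d$. Let $p,p'$ be the limits of the two leaf laws as $\Lambda\to\infty$.

*The trees are confusable.* In the limit, $a$ retains only mode 1 and $b$ only mode 2. Moreover $\delta_1(u,c)=\delta_1(u,d)$ and $\delta_2(v,c)=\delta_2(v,d)$. By (1), $p$ and $p'$ have the same pair marginals.

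Every pendant matrix has the factor $e^{\mathbf S}$, so all pattern probabilities are bounded below independently of $\eta$. Also $\|p-p'\|=O(\eta)$, since the laws agree at $\eta=0$. By Lemma 4.1(1), we can fix $\eta$ so that $\|\nu_k-\nu_k'\|\le1/10$ for all $k$. For each $k$, the trees $\theta_\Lambda,\theta'_\Lambda$ are then $k$-confusable once $\Lambda$ is large enough.

*Their $k^*$ is bounded.* In any quartet of the model, let $m_a,m_b$ be the points where $a,b$ attach to the path from $c$ to $d$. Since $\mathsf E_\pi[\phi_1\phi_2\phi_3]=1$,

$$\frac{\mathsf E[\phi_1(\sigma_a)\phi_3(\sigma_c)\phi_2(\sigma_d)]}{\rho_1(a,c)\rho_2(c,d)}=e^{\iota(c,m_a)},\qquad
\frac{\mathsf E[\phi_2(\sigma_b)\phi_3(\sigma_c)\phi_1(\sigma_d)]}{\rho_2(b,c)\rho_1(c,d)}=e^{\iota(c,m_b)}.$$

Thus $J=\iota(c,m_b)-\iota(c,m_a)$ is a function of the leaf law. It is continuous at $p$, where all the displayed numerators and denominators are positive, and $J(p)=\eta\,\iota(\mathbf S)>0$.

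Every tree of topology $cb|ad$ or $ab|cd$ has $J\le0$. So $s(\theta_\Lambda)$ is bounded below for all large $\Lambda$, and (3) bounds $k^*(\theta_\Lambda)$. The same bound holds for $\theta'_\Lambda$ by relabelling. □

## 5 The Cost of Using Distances under Transition Bias.

In the Tamura–Nei model, the rate from $x$ to $y$ is $\beta\pi(y)$ for a transversion, $\alpha_2\pi(y)$ between purines, and $\alpha_3\pi(y)$ between pyrimidines. Call a reversible model *transition-biased* if all its matrices have this form with $\alpha_2,\alpha_3\ge\beta$. This includes non-homogeneous K2P and HKY with $\alpha\ge\beta$.

Take $\phi_2$ supported on the purines and $\phi_3$ on the pyrimidines. Then $\delta_1=\beta$ and $\delta_2,\delta_3\ge\delta_1$.

**Theorem 5.1.** *In a transition-biased model the following hold.*

1. *Any two model trees on the same leaves satisfy*
$$\|p_\theta-p_{\theta'}\|\le Cn^4\max_{t,i,j}|\rho_t(i,j)-\rho'_t(i,j)|.$$
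2. *Some method using only the three distance matrices finds the topology with probability at least $9/10$ whenever $k\ge Cn^8\ln n/s(\theta)^2$. In particular, $Cn^8\ln n\cdot(k^*)^2$ sites suffice. For every $k$, it returns a wrong topology with probability at most $1/10$.*
3. *If the pendant substitution matrices of $\theta$ have all entries at least $\tau>0$, and $k\ln(k+1)\le\tau^4/(Cn^{10}s(\theta)^2)$, then $\theta$ is $k$-confusable with a rival.*

So on each tree the requirement of pairwise methods is $s^{-2}$, up to a logarithm and factors polynomial in $n$ and $1/\tau$. It is set by the total variation distance to the rivals, whereas that of likelihood is set by the Hellinger distance.

### 5.1 Comparing random partitions.

Given a tree metric $D$, cut each edge independently with probability $1-e^{-\text{length}}$, and let $\mathcal P_D$ be the law of the resulting partition of the leaves. This is the random cluster model of [15]. We compare two such laws by interpolating through systems of splits that need not form a tree. For substitution models on such systems see [2].

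**Lemma 5.2.** *Let $D,D'$ be tree metrics on the same set of at most $n$ points, and put $\rho=e^{-D}$ and $\rho'=e^{-D'}$. Then*

$$\|\mathcal P_D-\mathcal P_{D'}\|\le Cn^2\sum_{i<j}|\rho_{ij}-\rho'_{ij}|.$$

*Proof.* Let $\mu(S),\mu'(S)$ be the weights of a split $S$ in the underlying trees $T,T'$. Put $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$. Select each split independently with probability $1-e^{-\mu_\lambda(S)}$, and let $\Pi$ be the common refinement of the selected splits. At $\lambda=0$ and $\lambda=1$ this gives the two laws in question. Write $i\sim j$ if $i,j$ share a block. This event has probability $\rho_{ij}^{1-\lambda}(\rho'_{ij})^\lambda$.

For a function $f$ on partitions with $|f|\le1$,

$$\frac{d}{d\lambda}\mathsf Ef(\Pi)=\mathsf E\sum_S(\mu'(S)-\mu(S))\,[f(\Pi\wedge S)-f(\Pi)].\tag{9}$$

Let $\Pi\wedge_BS$ be the partition obtained by cutting only the block $B$ along $S$. Replace the bracket in (9) by $\sum_{B\in\Pi}[f(\Pi\wedge_BS)-f(\Pi)]$. If $S$ cuts $r$ blocks, the error is zero for $r\le1$, and at most $2+2r\le6\binom r2$ otherwise.

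*The main term.* The contribution of a block $B$ depends only on the split weights of the two trees restricted to $B$. By Buneman's formula [3], the weight of a split $U|V$ of $B$ is

$$\tfrac12\max\Big\{0,\ \min_{i,i'\in U;\ j,j'\in V}(D_{ij}+D_{i'j'}-D_{ii'}-D_{jj'})\Big\},$$

with repeated indices allowed. Each weight therefore differs between the trees by at most $2\max_{i,j\in B}|D_{ij}-D'_{ij}|$. At most $4n$ splits of $B$ have positive weight in either tree. So the main term is at most $16n\,\mathsf E\sum_{i<j,\ i\sim j}|D_{ij}-D'_{ij}|$ in absolute value. The integral of this bound over $\lambda\in[0,1]$ is exactly $16n\sum_{i<j}|\rho_{ij}-\rho'_{ij}|$.

*The error term.* By symmetry it suffices to bound the error weighted by $\mu$. This is at most six times the sum, over all choices of two disjoint pairs of leaves $\{1,2\},\{3,4\}$, of

$$\ell\int_0^1\Pr[1\sim2,\ 3\sim4,\ 1\not\sim3]\,d\lambda.\tag{10}$$

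Here $\ell$ is the $\mu$-weight of the splits that separate both pairs.

Suppose (10) is positive. After renaming, $T$ has the split $13|24$ with middle length $\ell$. The event in (10) requires a selected split inducing $12|34$, so $T'$ has the split $12|34$. Put

$$X=\rho_{12}\rho_{34},\qquad Y=\rho_{13}\rho_{24},\qquad Z=\rho_{14}\rho_{23},$$

and define $X',Y',Z'$ likewise. Then $X=Z=Ye^{-2\ell}$ and $Y'=Z'$. Let $\kappa$ be the sum of $|\rho_{ij}-\rho'_{ij}|$ over the six pairs in this quartet. It follows that $Y-Z\le\kappa$ and $X'\le Y+\kappa$.

No split of $T'$ separates both pairs, so $\Pr[1\sim2,\ 3\sim4]=(Ye^{-\ell})^{1-\lambda}(X')^\lambda$. Hence (10) is at most

$$(1-e^{-\ell})\max(Y,X')\le(Y-Z)+\kappa\le2\kappa.$$

Each pair of leaves lies in $O(n^2)$ quartets. Adding the two contributions and maximizing over $f$ proves the lemma. □

### 5.2 Bounds on the sequence length.

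*Proof of Theorem 5.1.* In a transition-biased process, the letter is redrawn from $\pi$ at rate $\delta_1$. In addition, a purine is redrawn among the purines at rate $\delta_2-\delta_1$, and a pyrimidine among the pyrimidines at rate $\delta_3-\delta_1$. A site can therefore be generated in three steps.

- Draw a partition from $\mathcal P_{\delta_1}$, and give each block an independent type, purine or pyrimidine, according to $\pi$.
- Independently refine each block, using the restriction to it of the tree metric $\delta_2-\delta_1$ or $\delta_3-\delta_1$, according to its type.
- Give each resulting part an independent letter from $\pi$, conditioned on its type.

Apply Lemma 5.2 to the first partition, and then within each block. Two leaves share a block with probability $\rho_1(i,j)$, so

$$\|p_\theta-p_{\theta'}\|\le Cn^2\sum_{i<j}\Big(|\rho_1-\rho_1'|+\sum_{t=2,3}\rho_1\Big|\frac{\rho_t}{\rho_1}-\frac{\rho_t'}{\rho_1'}\Big|\Big)(i,j).$$

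Since $\rho_t'\le\rho_1'$, the term for $t$ is at most $|\rho_t-\rho_t'|+|\rho_1-\rho_1'|$. This proves part 1.

For part 2, consider all model trees whose correlations are within $\varepsilon$ of the estimates. If exactly one topology occurs among them, return it, and otherwise give no answer. On the event (2) the true tree is among them, so the answer is never wrong. By part 1, no rival is among them when $Cn^4\varepsilon<s(\theta)$. The bound in terms of $k^*$ follows from (3).

Part 3 follows from Lemma 4.1(2), applied to a rival that nearly attains $s(\theta)$. □

**Note.** In a homogeneous transition-biased model, $\rho_2$ and $\rho_3$ are fixed powers of $\rho_1$ with exponents at least 1. They are then Lipschitz functions of $\rho_1$, so the transversion distance alone attains the bound in part 2.

The square in part 2 cannot be avoided in any reversible model. The proof is in Appendix A.

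**Proposition 5.3.** *Fix a reversible model. Let $n=4m$ be large and let $2^{-m}\le\eta\le n^{-2}$. There are two homogeneous model trees of different topologies, both with $k^*\le Cn^2\eta^{-2}$, that are $k$-confusable for all $k\le n^{-12}\eta^{-4}$. Consequently no pairwise method succeeds on all trees with $\mathrm{poly}(n)(k^*)^\kappa$ sites for a fixed $\kappa<2$.*

## 6 The General Markov Model.

Now allow an arbitrary root distribution and arbitrary $4\times4$ stochastic matrices, both for the tree and for its rivals.

In *learning parity with noise* (LPN), one must find a secret $\mathsf s\in\mathbb F_2^m$ from independent examples $(w,\langle w,\mathsf s\rangle+\text{noise})$. Here $w$ is uniform, and the noise bit is 1 with a fixed probability $\chi\in(0,1/2)$. Mossel and Roch [14] encoded a running parity on a known caterpillar to show that learning the leaf distribution is as hard as LPN. We also use a running parity, but the secret is now the topology, which must be well separated from all its rivals.

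**Theorem 6.1.** *For each $\chi\in(0,1/2)$ there is a constant $K$ with the following property. Suppose an algorithm, using time and sites polynomial in $n$, finds with probability at least $9/10$ the topology of every general Markov tree that has positive nonsingular matrices and $k^*\le K$. Then LPN with noise rate $\chi$ is solvable in randomized polynomial time.*

By Lemma 2.2, maximum likelihood recovers these trees from $O(n\ln n)$ sites.

*Proof.* *The trees.* Write letters as pairs of bits $(z,y)$. Take a path $v_0,\dots,v_N$ whose ends are the leaves $0$ and $N$, and attach leaf $i$ to $v_i$ for $0<i<N$. The state at $v_0$ is uniform. Each path edge sends $(z,y)$ to $(z',y+zz')$, with $z'$ uniform. The last path edge also flips the second bit with probability $\chi$. The edges off the path keep $z$ and redraw $y$ uniformly. With $\omega=1-2\chi$, the leaf law is

$$p=4^{-n}\big(1+\omega(-1)^{y_0+y_N+Q(z)}\big),\qquad Q(z)=\sum_{i=1}^Nz_{i-1}z_i.\tag{11}$$

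*Separation from rivals.* In a rival, let $j$ be maximal such that each of $\{0\},\{0,1\},\dots,\{0,\dots,j\}$ is cut off by an edge. Then $j\le N-3$. The edge cutting off $U=\{0,\dots,j\}$ ends at a vertex whose other branches have leaf sets $V$ and $W$, with $N\in W$. Maximality gives $V\ne\{j+1\}$. So $i=\max V$ satisfies $i\ge j+2$ and $i+1\in W$.

Keep the six bits $y_0,y_N,z_j,z_{j+1},z_i,z_{i+1}$. Sum over the other $y$'s and fix the other $z$'s. From (11) we obtain one of finitely many arrays, proportional to $1+\omega(-1)^{y_0+y_N+g}$, where

$$g=z_jz_{j+1}+z_iz_{i+1}+\kappa z_{j+1}z_i+\text{an affine function},\qquad\kappa\in\{0,1\}.$$

The corresponding array of the rival is a sum of four nonnegative products with respect to $U,V,W$. We claim that ours is not.

If $j+1\in W$, view the array as a matrix with rows $(y_0,z_j,z_i)$ and columns $(y_N,z_{j+1},z_{i+1})$. Take Fourier transforms in $y_0$ and $y_N$. The result is block diagonal, with a nonzero constant block and a multiple of a Hadamard matrix of order 4. Its rank is 5, which proves the claim in this case.

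If $j+1\in V$, apply the same transforms to the four slices indexed by $(z_{j+1},z_i)$. Each slice becomes block diagonal, with a nonzero constant first block. The four second blocks are linearly independent, since they are multiples of the four characters of $(z_j,z_{i+1})$. If the array were a sum of four products, the span of its slices would have a basis of rank-one matrices. But every nonzero matrix in this span has a nonzero second block, so one of rank one has a zero first block. Such matrices cannot span the slices, and the claim follows.

Sums of four nonnegative products form a closed cone. Each of our finitely many normalized arrays is therefore at a positive distance from it, independent of $n$. Summing over the fixed $z$'s bounds $s$ from below, and (3) bounds $k^*$.

Now perturb all matrix entries by at most $2^{-n}$ to make the matrices positive and nonsingular. For large $n$ this keeps $k^*$ bounded and has a negligible effect on polynomially many sites.

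*The reduction.* Take leaves $c_0$ and $a_l,b_l,c_l$ for $1\le l\le m^2$. Divide the indices $l$ into $m$ groups of size $m$. For $l$ in group $r$, order the leaves as $c_{l-1},a_l,b_l,c_l$ if $\mathsf s_r=0$, and exchange $a_l,b_l$ if $\mathsf s_r=1$. The resulting topology determines $\mathsf s$. Its quadratic form is

$$Q_{\mathsf s}=Q_0+\sum_r\mathsf s_rW_r,\qquad W_r=\sum_{l\text{ in group }r}(z_{c_{l-1}}+z_{c_l})(z_{a_l}+z_{b_l}).$$

Given an LPN example with vector $w$, draw all the $z$'s uniformly. Except with probability $m2^{-m}$, every group has a first index $l$ with $z_{c_{l-1}}\ne z_{c_l}$. Reset that $z_{a_l}$ so that $W_r=w_r$. Since $w$ is uniform, this does not change the law of $z$.

Draw all the $y$'s but the last uniformly. Set $y_N$ to the sum of $y_0$, $Q_0(z)$ and the label of the example. Outside the exceptional event, this produces a site with law (11). Running the assumed algorithm on such sites recovers $\mathsf s$ with probability at least $9/10-o(1)$. □

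## 7 Discussion.

For the models of Definition 2.1, the power of distance functions depends on how the model can saturate. Without crossing, the three log-eigenvalue functions of [8] suffice up to a polynomial, with different functions used in different parts of the tree. With crossing, no choice of distance functions suffices. Several questions remain.

- The algorithm of Section 3 runs in polynomial time, but its exponent depends on the model and was not optimized. The method of Section 5 has the optimal exponent 2, but searches over trees. We do not know whether one method can have both properties.
- Our bounds allow factors polynomial in $n$. They do not address the distinction between logarithmic and polynomial sequence lengths studied in [16].
- Theorem 2.4 leaves open whether K3P has a competitive polynomial-time method that looks beyond pairs.
- Lemmas 3.1 and 3.2 use the fact that there are four letters. We do not know the corresponding criterion for protein models, or for models with rate variation across sites.

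## A Proof of Proposition 5.3.

Every edge will carry a multiple of $\mathbf S$, and we call this multiple its length. Take four branches $X_1,\dots,X_4$ with $m$ leaves each. Give their stems and internal edges length $\eta$. Give the pendant edges a fixed positive length for which the probability of a change is at most $1/16$, from any letter. Join the branches by a central edge of length $\eta^2$, as $X_1X_2|X_3X_4$ in $\theta$ and as $X_1X_3|X_2X_4$ in $\theta'$.

Both leaf laws are within $O(\eta^2)$ of the law obtained by contracting the central edge. For $k\le n^{-12}\eta^{-4}$ we have $\ln(k+1)=O(n)$, so the bound in Lemma 4.1(2) is $O(n^{-1/2})$. The trees are therefore $k$-confusable.

It remains to bound $k^*(\theta)$; the argument for $\theta'$ is the same. Suppose a rival has $H^2\le\xi^2\eta^2$, where $\xi$ is a sufficiently small constant times $1/n$. Then the probability of any event differs by $O(\xi\eta)$ between $\theta$ and the rival.

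*The rival has all non-central splits.* The values $\rho_1(i,j)$ in $\theta$ are bounded below by a constant. For a quartet whose middle path contains an edge of length $\eta$, the difference of products in Section 3.3 is thus at least $\eta/C$. It stays positive in the rival. So the rival has every non-central split of $\theta$. By symmetry we may assume that its remaining split is $X_1X_3|X_2X_4$.

*The rival cannot have this split.* Let $Y_i$ be the most frequent letter among the leaves of $X_i$, with a fixed rule for ties. In $\theta$, given the state at the central end of the stem, $Y_i$ differs from that state with probability at most $O(n\eta)+2^m16^{-m/2}=O(n\eta)$.

Fix letters $x\ne y$. For a law $N$ of $(Y_1,\dots,Y_4)$, put

$$\mathbf K(z,w)=N(z,w,z,w),\qquad U(w)=N(x,w,y,w),\qquad V(z)=N(z,x,z,y),$$

$$\Psi(N)=N(x,x,y,y)-U^T\mathbf K^{-1}V.$$

View $N$ as a matrix with rows $(Y_1,Y_3)$ and columns $(Y_2,Y_4)$. Then $\Psi$ is the Schur complement of $\mathbf K$ in a $5\times5$ submatrix. In a tree with the split $X_1X_3|X_2X_4$, the matrix has rank at most 4 by conditional independence (see [1]). For such a tree, $\Psi=0$ whenever $\mathbf K$ is invertible.

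Let $N_0$ be the law with the central edge contracted. The $Y_i$ are then independent given the central state. So $\Psi(N_0)=0$, and for this law

$$\mathbf K=\operatorname{diag}(\pi)+O(n\eta),\qquad U,V=O(n\eta),\qquad N_0(x,x,y,y)=O(n^2\eta^2).$$

Restoring the central edge of $\theta$ changes every entry by $O(\eta^2)$. It changes the entry $(x,x,y,y)$ by $\eta^2(\pi(x)\mathbf S(x,y)+O(n\eta))$, and $U^T\mathbf K^{-1}V$ by $O(n\eta^3)$. The law $N$ under $\theta$ therefore has $\Psi(N)\ge\eta^2/C$.

Let $N'$ be the law under the rival. Hellinger distance cannot increase when passing to the $Y_i$, so $|\sqrt N-\sqrt{N'}|\le\sqrt2\,\xi\eta$ entrywise. Thus every entry changes by $O(\xi\eta)$, and the entry $(x,x,y,y)$ changes by only $O(\xi n\eta^2)$. The matrix $\mathbf K$ remains invertible, and

$$|\Psi(N')-\Psi(N)|=O(\xi n\eta^2).$$

By the choice of $\xi$ we get $\Psi(N')>0$, a contradiction. Hence $k^*(\theta)\le\xi^{-2}\eta^{-2}=O(n^2\eta^{-2})$.

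The last assertion of the proposition follows by taking $\eta=2^{-m}$. □
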